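\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Lower Bounds for Coupling Non-stationary $\beta$-Mixing Random Fields with $m$-Dependent Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

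\begin{abstract}
We consider random fields on $\Z^N$ which have equal marginals and are $\beta$-mixing with respect to arbitrary pairs of index sets. By a theorem of Bradley, such a field is $m$-dependent if it is stationary. We determine how far from $m$-dependence it can be otherwise. Bound the mixing coefficients by any positive, non-increasing null sequence which equals one at exactly the first $q\ge1$ lags. For every atomless marginal, the worst-case asymptotic proportion of observations which must be changed to make the sample $m$-dependent has the exact order $q/(m+q)$, however fast the bound decays. For discrete marginals this proportion tends to zero once $m\ge q$, but there is a four-valued field for which, for every $m$, it decays more slowly than any power of the sample size. Both examples are pairwise independent and singular to every finitely dependent field. In particular, the coupling lemma behind Krebs's results on spatial regression cannot be strengthened to yield an $m$-dependent sample.
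\end{abstract}

\noindent\textbf{AMS Subject Classification.} Primary: 60G60, 60E15; Secondary: 62G08, 62H11.

\section{Introduction}

This article is concerned with a random field $Z=\{Z(s):s\in\Z^N\}$ which is observed on the cube $I_n=\{1,\ldots,n\}^N$. The $Z(s)$ have a common distribution, but the field need not be stationary. Its dependence is measured by
\begin{equation}\label{beta}
\beta(k)=\sup\{\beta(Z_I,Z_J): I,J\subseteq\Z^N,\ d_\infty(I,J)\ge k\},
\end{equation}
where the sets $I$ and $J$ may be infinite and interlaced. We ask how many observations have to be changed in order to obtain an $m$-dependent sample.

The coefficient \eqref{beta} is very restrictive under stationarity: Bradley \cite{bradley89} proves that a stationary field with $\beta(k)\to0$ is $m$-dependent for some $m$, so nothing has to be changed. Related results can be found in \cite{bradley93} and \cite{bradley05}. Krebs \cite{krebs} uses the same coefficient in non-parametric regression and assumes equal marginals only. He points out that, for this reason, his rates of convergence are not confined to $m$-dependent data.

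The main tool for $\beta$-mixing data in \cite{krebs} is Lemma 5.1, which goes back to Berbee \cite{berbee}. It divides $I_n$ into cubes of side $w$ and sorts these into $2^N$ classes. The sample is then replaced by one whose cubes are independent within each class, and each cube is changed with probability at most $\beta(w)$. Under exponential mixing, a side $w$ of order $\log|I_n|$ leaves the whole sample unchanged with probability tending to one. The resulting bounds contain the factor $(\log|I_n|)^N$, just as they would for $m$-dependent data with $m$ of order $\log|I_n|$. For recent work on $\beta$-mixing time series, see \cite{barrera} and \cite{deb}; approximately $m$-dependent spatial data is studied in \cite{kurisu}.

It is natural to expect that this lemma can be improved so that the new sample is in fact $m$-dependent. Such an improvement would be a stable version of Bradley's theorem, and it would reduce the $\beta$-mixing case to the $m$-dependent one. The obvious non-stationary examples support this expectation. If one takes an i.i.d.\ field and makes a sequence of distant pairs dependent, with summable strengths, the result is a total variation limit of finitely dependent fields.

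We show that the improvement is impossible, and we find what can be achieved instead. Prescribe any positive bounds on $\beta(k)$ for $k\ge2$. There is a pairwise independent field which obeys these bounds and in which a proportion of order $1/m$ of the observations must be changed, simultaneously for all $m\ge1$ and all $n\ge9(m+1)$. This is the proportion which is lost by simply discarding corridors between blocks of side $m$. So the crudest method has the optimal order for atomless marginals, and the rate of mixing is irrelevant. For discrete marginals, $o(|I_n|)$ changes suffice for a fixed range $m$. However, $|I_n|^{1-\epsilon}$ changes need not suffice for any $m$ and any $\epsilon>0$. These are lower bounds for the coupling; we make no claim about the optimality of the regression rates in \cite{krebs}. We are not aware of an earlier example of a field which is $\beta$-mixing in the sense of \eqref{beta} and singular to all finitely dependent fields.

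There are two difficulties. Firstly, finitely dependent processes need not be block factors of independent variables, see \cite{aaronson} and \cite{holroyd}, so a lower bound can use nothing but the independence relations. Secondly, local dependencies at different places accumulate in \eqref{beta}. We therefore need local configurations which satisfy all independence relations up to an arbitrarily small error and are nevertheless far from every configuration which satisfies them exactly.

Several ingredients come from other work. The relations which we exploit are no-signalling conditions. The passage from approximate to exact no-signalling is studied in the theory of games, where it is possible for two players \cite{holenstein} and can fail for three, see \cite{lancien} and \cite{holmgren}. The discrete example uses Shearer's measure on a path and its threshold $1/4$, see \cite{shearer}, \cite{scott} and \cite{mathieu}. We spread the local configurations over the lattice by additive secret sharing, a standard device in cryptography. The upper bounds combine Bradley's argument with the classical blocking technique.

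Section~\ref{SecMain} introduces the notation and states the results for atomless marginals. Section~\ref{SecDiscrete} treats discrete marginals. Section~\ref{SecExamples} presents the two local configurations, and the proofs follow in Section~\ref{SecProofs}. Appendix~\ref{App} lists the standard inequalities which we use.

\section{Finitely Dependent Approximation of Spatial Data}\label{SecMain}

This section contains the main lower bound and the matching upper bound.

\subsection{Notation and Definitions}

Let $N,d\ge1$ and let $Z$ be an $\R^d$-valued random field on $\Z^N$. We write $Z_I=(Z(s):s\in I)$. Distances $d_\infty$ and diameters refer to the maximum norm. For probability measures $P$ and $Q$ we set
\[
\TV(P,Q)=\sup_E|P(E)-Q(E)|,\qquad h^2(P,Q)=1-\int\sqrt{\mathrm{d}P\,\mathrm{d}Q}.
\]
The law of a random element $U$ is $\cL(U)$, and $\beta(U,V)=\TV(\cL(U,V),\cL(U)\otimes\cL(V))$. With this definition, \eqref{beta} is the coefficient used in \cite{krebs}.

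Let $m\ge0$ be an integer. A family $Z^*$ indexed by a subset of $\Z^N$ is \emph{$m$-dependent} if $Z^*_I$ and $Z^*_J$ are independent whenever $d_\infty(I,J)>m$. It is \emph{finitely dependent} if this holds for some $m$.

Throughout, we fix a sequence
\[
1\ge b_1\ge b_2\ge\ldots>0\quad\text{with } b_k\to0,\qquad\text{and we set}\qquad q=\#\{k:b_k=1\}.
\]
Since $\beta(k)\le1$ always holds, $q$ is the number of lags at which the following condition places no restriction on the dependence.

\begin{condition}\label{Cond}
All $Z(s)$ have the same distribution $\mu$, and $\beta(k)\le b_k$ for all $k\ge1$.
\end{condition}

The choice $b_k=\min\{1,c_0e^{-c_1k}\}$ gives the mixing assumption in Condition 2.1 $(\beta)$ of \cite{krebs}. That condition also requires uniformly bounded densities of the pairs $(Z(s),Z(t))$ with respect to $\mu\otimes\mu$. Our examples are pairwise independent, so these densities equal one for $s\ne t$.

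\subsection{The Coupling Problem}

For a finite set $I\subseteq\Z^N$ define
\[
D_m(I)=\inf\E\big[\#\{s\in I:Z(s)\ne Z^*(s)\}\big],\qquad \Pi_m(I)=\sup\p(Z_I=Z^*_I).
\]
The infimum and the supremum run over all couplings of $Z_I$ with an $m$-dependent, $\R^d$-valued family $Z^*_I$. This family may be chosen anew for each $I$ and may have arbitrary marginals. If $\Pi_m(I_n)\to0$ for every $m$, then the law of $Z$ has total variation distance one from the law of each finitely dependent field. In other words, the two laws are mutually singular.

\subsection{Lower Bound and Optimal Order}

\begin{theorem}\label{ThmLower}
Let $q\ge1$ and let $\mu$ be an atomless distribution on $\R^d$. There is a pairwise independent random field which satisfies Condition~\ref{Cond} such that for all $m\ge0$ and all $n\ge9(m+q)$
\begin{align}
D_m(I_n)&\ge\frac{q}{72(m+q)}\,|I_n|,\label{Low1}\\
\Pi_m(I_n)&\le\min\Big\{\frac34,\ \exp\Big(-\frac1{32}\Big\lfloor\frac{n}{18(m+q)}\Big\rfloor^N\Big)\Big\}.\label{Low2}
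\end{align}
In particular, this field is singular to every finitely dependent field.
\end{theorem}

One field serves for all $m$ and $n$, so the range may grow with the sample. By \eqref{Low2}, a coupling of the whole sample fails with probability tending to one whenever $m=o(n)$. It still fails with probability at least $1/4$ for $m\le n/9-q$, whereas every sample on $I_n$ is $(n-1)$-dependent.

The next result shows that \eqref{Low1} has the correct order.

\begin{theorem}\label{ThmUpper}
Every random field which satisfies Condition~\ref{Cond} fulfils, for each $m\ge0$,
\[
\limsup_{n\to\infty}\frac{D_m(I_n)}{|I_n|}\le\frac{Nq}{m+q+1}.
\]
\end{theorem}

Here $q=0$ is allowed and gives the limit zero. Combining the two theorems, we obtain the worst case up to a factor which depends on $N$ only.

\begin{corollary}\label{CorOrder}
Let $q\ge1$ and let $\mu$ be atomless. For each $m\ge0$
\[
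\frac1{72}\,\frac q{m+q}\ \le\ \sup_Z\ \limsup_{n\to\infty}\frac{D_m(I_n)}{|I_n|}\ \le\ N\,\frac q{m+q},
\]
where the supremum runs over the fields which satisfy Condition~\ref{Cond}.
\end{corollary}

Thus the sequence $(b_k)$ affects the order only through $q$. In contrast, the class-wise independence of Lemma 5.1 in \cite{krebs} costs a proportion of at most $b_w$ for cubes of side $w$.

The lower bounds carry over to the regression model $Y(s)=f(X(s))+\varsigma(X(s))\epsilon(s)$ of \cite{krebs}. Take the field of Theorem~\ref{ThmLower} as the design $X$, and let the errors be i.i.d.\ and independent of $X$. Then $(X,Y)$ has equal marginals, is pairwise independent and has the same mixing coefficients as $X$. It satisfies \eqref{Low1} and \eqref{Low2} because $X^*$ is $m$-dependent whenever $(X^*,Y^*)$ is.

\section{Approximation with Discrete Marginal Distributions}\label{SecDiscrete}

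If the common marginal is discrete, Bradley's theorem survives in an asymptotic form.

\begin{theorem}\label{ThmDiscUpper}
Let Condition~\ref{Cond} be satisfied and let $\mu$ be concentrated on a countable set. Then $D_m(I_n)=o(|I_n|)$ for every $m\ge q$.
\end{theorem}

This theorem can be applied to any field satisfying Condition~\ref{Cond} after rounding its values to a fixed grid. So it is essential in \eqref{Low1} that we count exact coincidences, as Berbee's lemma does. Nevertheless, the obstruction remains for finite state spaces, and the bound $o(|I_n|)$ cannot be improved by any power.

\begin{theorem}\label{ThmDiscLower}
Let $q\ge1$ and let $\mu$ be the uniform distribution on four points. There is a pairwise independent random field which satisfies Condition~\ref{Cond} such that for every $m\ge0$, every $\epsilon>0$ and all sufficiently large $n$
\[
D_m(I_n)\ge|I_n|^{1-\epsilon}\qquad\text{and}\qquad\Pi_m(I_n)\le\exp\big(-|I_n|^{1-\epsilon}\big).
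\]
In particular, this field is singular to every finitely dependent field.
\end{theorem}

This example satisfies the density condition of \cite{krebs} even if that condition is also imposed for $s=t$. We do not determine the exact worst-case order between $|I_n|^{1-\epsilon}$ and $o(|I_n|)$. Nor do we determine it for marginals with both a discrete and an atomless part.

\section{Examples of Unstable Dependence Patterns}\label{SecExamples}

A \emph{pattern} of length $r$ is a random vector $W=((A_j,Y_j):1\le j\le r)$. The \emph{switches} $A_j$ take values in finite sets and the $Y_j$ take values in standard Borel spaces. Two sets $S,S'\subseteq\{1,\ldots,r\}$, possibly empty, are \emph{separated} if $|i-j|\ge2$ for all $i\in S$ and $j\in S'$. The \emph{defect} of $W$ is
\begin{equation}\label{Defect}
\delta(W)=\max\beta\big((Y_S,A_R),(Y_{S'},A_{R'})\big),
\end{equation}
where the maximum runs over all $S\subseteq R$ and $S'\subseteq R'$ such that $R\cap R'=\emptyset$ and $S,S'$ are separated. We call $W$ \emph{exact} if $\delta(W)=0$. The distance from exactness is measured by
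\[
\tau(W)=\inf\TV(\cL(W),\cL(W^*)),\qquad\sigma(W)=\inf h^2(\cL(W),\cL(W^*)),
\]
where $W^*$ runs over the exact patterns with the same state spaces. By \eqref{Hell}, we have $\tau(W)\ge\sigma(W)\ge\tau(W)^2/2$.

The switches of an exact pattern are independent. Moreover, for each value $a$ of $A=(A_1,\ldots,A_r)$ which has positive probability,
\begin{equation}\label{Kernel}
\cL(Y_S,Y_{S'}\mid A=a)=\kappa_S(a_S)\otimes\kappa_{S'}(a_{S'})\quad\text{for all separated }S,S',
\end{equation}
where $\kappa_S(a_S)=\cL(Y_S\mid A_S=a_S)$. To see this, take $R=S$ and let $R'$ be its complement, and then exchange the roles of $S$ and $S'$.

Conversely, suppose that the switches are independent and that \eqref{Kernel} holds, with some probability kernels $\kappa_S$, for all $a$ outside a set of probability $\epsilon$. Then
\begin{equation}\label{Criterion}
\delta(W)\le3\epsilon.
\end{equation}
Indeed, if we use the right-hand side of \eqref{Kernel} for all $a$, the two vectors in \eqref{Defect} become independent and their joint law changes by at most $\epsilon$. Now apply Proposition~\ref{PropBeta} (a).

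\begin{example}[Two entries of a random table]\label{ExTable}
Let $r=3$ and $M\ge1$. The switches are i.i.d.\ and uniform on $\{1,\ldots,M\}$. Let $T=(T(1),\ldots,T(M))$ be uniform on $[0,1]^M$ and independent of the switches. Set
\[
Y_1=T(A_1),\qquad Y_2=T,\qquad Y_3=T(A_3).
\]
Each $Y_j$ is a function of $A_j$ and $T$, and the only non-empty separated sets are $\{1\}$ and $\{3\}$. Hence \eqref{Kernel} holds whenever $a_1\ne a_3$, and $\delta(W)\le3/M$. Lemma~\ref{LemTable} below shows that nevertheless $\tau(W)\ge1/4$ for every $M$.
\end{example}

\begin{example}[Switched hard-core vectors]\label{ExHard}
Call a $\{0,1\}$-valued vector $(H_1,\ldots,H_l)$ \emph{$p$-hard-core} if it is $1$-dependent, $\E H_j=p$ for all $j$, and $H_jH_{j+1}=0$ a.s.\ for all $j<l$. We recall the facts on these vectors which we need, cf.\ \cite{shearer} and \cite{mathieu}.

Fix $t\ge2$. Put $x_0=0$ and $x_j=p/(1-x_{j-1})$. For $p=1/4$ all $x_j$ lie in $[0,1/2)$. By continuity there is a $p=p_t\in(1/4,1/2)$ for which $x_0,\ldots,x_t\in[0,1)$. If the $U_j$ are independent Bernoulli variables with means $x_j$, then $H_j=(1-U_{j-1})U_j$ defines a $p$-hard-core vector of length $t$.

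For any $p$-hard-core vector, the numbers $z_j=\p(H_1=\ldots=H_j=0)$ satisfy
\[
z_j=z_{j-1}-pz_{j-2},\qquad z_{-1}=z_0=1.
\]
The characteristic roots are not real because $p>1/4$. So the solution of this recursion is negative at some index $r=r_t>t$, and there is no $p$-hard-core vector of length $r$.

We define a pattern of length $r$. The switches are i.i.d.\ Bernoulli variables with mean $\eta\in(0,1)$. If $A$ contains $t+1$ consecutive ones, set $Y_j=0$ for all $j$. Otherwise, place independent $p$-hard-core vectors on the maximal runs of ones of $A$, and set $Y_j=0$ elsewhere. In this second case,
\[
\E\Big[\prod_{j\in S}Y_j\,\Big|\,A=a\Big]=\prod_{j\in S}(pa_j)
\]
if $S$ contains no two neighbours, and this expectation vanishes for all other $S$. These moments determine the conditional law. They depend on $a_S$ only and factorize over separated sets. Thus \eqref{Kernel} holds outside an event of probability at most $r\eta^{t+1}$, and $\delta(W)\le3r_t\eta^{t+1}$. Lemma~\ref{LemHard} below shows that $\sigma(W)$ is at least of order $\eta^2$.
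\end{example}

In both examples the independence relations fail only for rare values of the switches. An exact pattern cannot treat these values separately, because by \eqref{Kernel} the law of two neighbouring $Y_j$ depends on their own switches only. So it has to deviate on a much larger event.

\section{Proofs of the Results in Section~\ref{SecMain} and Section~\ref{SecDiscrete}}\label{SecProofs}

We begin with the lower bounds for the two patterns.

\begin{lemma}\label{LemTable}
The pattern of Example~\ref{ExTable} satisfies $\tau(W)\ge1/4$ and $\sigma(W)\ge1/32$.
\end{lemma}

\begin{proof}
Let $W^*$ be an exact pattern which is coupled with $W$ in any way. For $1\le i\le M$ let $C_i$ be the countable set of atoms of $\cL(Y_1^*\mid A_1^*=i)$, and set
\[
u_i=\p\big(Y_1^*=Y_2^*(i)\notin C_i\mid A_1^*=i\big),\qquad v_i=\p\big(Y_3^*=Y_2^*(i)\mid A_3^*=i\big).
\]
If $\p(A_1^*=i)=0$, put $u_i=0$ and $C_i=\emptyset$. If $\p(A_3^*=i)=0$, put $v_i=0$.

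We claim that $u_i+v_i\le1$, and we may assume that both conditioning events have positive probability. Exactness gives the independence relations
\[
(A_1^*,Y_1^*,Y_2^*)\perp A_3^*,\qquad A_1^*\perp(Y_2^*,Y_3^*,A_3^*),\qquad(A_1^*,Y_1^*)\perp(A_3^*,Y_3^*).
\]
In particular, $F=\{A_1^*=A_3^*=i\}$ has positive probability. By the first two relations, the events in the definitions of $u_i$ and $v_i$ also have the probabilities $u_i$ and $v_i$ given $F$. By the third, $Y_1^*$ and $Y_3^*$ are independent given $F$, and $C_i$ is the set of atoms of $\cL(Y_1^*\mid F)$. Hence $\p(Y_1^*=Y_3^*\notin C_i\mid F)=0$ by Fubini's theorem. So the two events are a.s.\ disjoint given $F$, which proves the claim.

Consequently, $M^{-1}\sum_iu_i\le1/2$ or $M^{-1}\sum_iv_i\le1/2$. Consider the first case. Since $Y_1=Y_2(A_1)\notin C_{A_1}$ a.s.,
\[
\p(W=W^*)\le\sum_{i=1}^M\min\Big\{\frac1M,\ \p(A_1^*=i)\,u_i\Big\}\le\sum_{i=1}^M\Big(\p(A_1^*=i)\,\frac{u_i}M\Big)^{1/2}\le\frac1{\sqrt2}<\frac34,
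\]
where we use the Cauchy--Schwarz inequality. The second case follows in the same way from $Y_3=Y_2(A_3)$. Thus $\tau(W)\ge1/4$, and $\sigma(W)\ge\tau(W)^2/2\ge1/32$.
\end{proof}

\begin{lemma}\label{LemHard}
For each $t\ge2$ there are $c_t,\eta_t>0$ such that the pattern of Example~\ref{ExHard} satisfies $\sigma(W)\ge c_t\eta^2$ for all $0<\eta\le\eta_t$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law on $\{0,1\}^2$ with $\nu(1,0)=\nu(0,1)=p$ and $\nu(1,1)=0$. The $1$-dependent laws on $\{0,1\}^r$ form a compact set. None of them gives all neighbouring pairs the law $\nu$, because there is no $p$-hard-core vector of length $r$. So there is a $\gamma\in(0,1]$, depending on $t$ only, such that every $1$-dependent vector $H$ in $\{0,1\}^r$ satisfies
\begin{equation}\label{Gap}
\max_{j<r}\ \max_{y\in\{0,1\}^2}\big|\p((H_j,H_{j+1})=y)-\nu(y)\big|\ge\gamma.
\end{equation}
Set $c=\gamma/21$ and choose $\eta_t$ with $r\eta_t^{t-1}\le c$.

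Let $P=\cL(W)$ and let $Q$ be the law of an exact pattern. Consider the events
\[
E_{j,y}=\{A_j=A_{j+1}=1,\ (Y_j,Y_{j+1})=y\}.
\]
By construction, $P(E_{j,y})\le\eta^2$ and $|P(E_{j,y})-\eta^2\nu(y)|\le r\eta^{t+1}\le c\eta^2$.

Suppose that $|Q(E_{j,y})-P(E_{j,y})|\le c\eta^2$ for all $j$ and $y$. Then
\[
|\eta^{-2}Q(E_{j,y})-\nu(y)|\le2c,\qquad|\eta^{-2}Q(A_j=A_{j+1}=1)-1|\le8c<\tfrac12,
\]
and therefore
\begin{equation}\label{Close}
\big|Q\big((Y_j,Y_{j+1})=y\mid A_j=A_{j+1}=1\big)-\nu(y)\big|\le20c<\gamma.
\end{equation}
The switches are independent under $Q$, and each equals one with positive probability. So we can condition on the event that all of them equal one. By \eqref{Kernel}, the vector $(Y_1,\ldots,Y_r)$ is then $1$-dependent, and its neighbouring pairs have the laws which appear in \eqref{Close}. This contradicts \eqref{Gap}.

Hence one of the events $E=E_{j,y}$ satisfies $|Q(E)-P(E)|>c\eta^2$. Since $P(E)\le\eta^2$,
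\[
h^2(P,Q)\ge\tfrac12\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\ge\tfrac12\big(\sqrt{1+c}-1\big)^2\eta^2.\qedhere
\]
\end{proof}

Next, we place patterns on the lattice. Assume $q\ge1$. A \emph{string} with parameters $r\ge1$ and $\ell\ge0$ is a set
\[
g=\{s+(iq,0,\ldots,0):1\le i\le r(2\ell+3)\},\qquad s\in\Z^N.
\]
Divide it into consecutive pieces $B_1,\ldots,B_r$ of $2\ell+3$ points each. Let $B_j^\circ$ consist of the three middle points of $B_j$.

Let $G$ be the group $\R/\Z$ in the case of Example~\ref{ExTable} and the group $\Z/2\Z$ in the case of Example~\ref{ExHard}. By means of Borel injections, we identify the state spaces of the $A_j$ and $Y_j$ with Borel subsets of $G$. Given $W$, draw $2r$ independent vectors $\xi_{B_j}$ and $\zeta_{B_j}$, $1\le j\le r$, which are uniform on $G^{B_j}$ subject to
\begin{equation}\label{Shares}
\sum_{s\in B_j}\xi(s)=Y_j,\qquad\sum_{s\in B_j^\circ}\zeta(s)=A_j.
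\end{equation}
We call $V(s)=(\xi(s),\zeta(s))$, $s\in g$, the \emph{encoding} of $W$ on $g$. Any $G^2$-valued family on $g$ can be \emph{decoded} by forming the sums in \eqref{Shares}; a sum outside the relevant state space is replaced by a fixed element of that space. Decoding $V$ returns $W$.

\begin{lemma}\label{LemEncode}
The encoding has the following properties.
\begin{enumerate}
\item[(a)] The $V(s)$ are uniform on $G^2$ and pairwise independent.
\item[(b)] If $I,J\subseteq g$ and $d_\infty(I,J)>q$, then $\beta(V_I,V_J)\le\delta(W)$.
\item[(c)] If $(\ell+1)q>m$, then decoding an $m$-dependent family on $g$ gives an exact pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
If at least one summand of a sum in \eqref{Shares} is omitted, the remaining summands are i.i.d.\ and uniform given $W$. Each sum has at least three summands, and this proves (a).

For (b), set $S=\{j:B_j\subseteq I\}$ and $R=\{j:B_j^\circ\subseteq I\}$, and define $S'$ and $R'$ in the same way from $J$. Consecutive points of $g$ have distance $q$, so it is impossible that one lies in $I$ and the other in $J$. Therefore $S,R,S',R'$ are admissible in \eqref{Defect}. For the same reason, a set $B_j$ or $B_j^\circ$ which is contained in $I\cup J$ is contained in $I$ or in $J$. Every other sum in \eqref{Shares} has a summand outside $I\cup J$. It follows that $V_I$ and $V_J$ are independent given $W$, with conditional laws which depend only on $(Y_S,A_R)$ and on $(Y_{S'},A_{R'})$, respectively. Proposition~\ref{PropBeta} (b) gives the claim.

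For (c), let $S,R,S',R'$ be admissible in \eqref{Defect}. The decoded vector $(Y_S^*,A_R^*)$ is a function of the variables on $\bigcup_{j\in S}B_j\cup\bigcup_{j\in R}B_j^\circ$, and likewise for $S',R'$. We have $d_\infty(B_i^\circ,B_j)\ge(\ell+1)q$ for $i\ne j$, and $d_\infty(B_i,B_j)\ge(2\ell+4)q$ for $|i-j|\ge2$. So the two unions have distance greater than $m$, and the two decoded vectors are independent.
\end{proof}

\begin{lemma}\label{LemAssemble}
Let $\cG$ be a countable family of strings $g$ with parameters $(r_g,\ell_g)$. Suppose that they carry independent encodings $V^g$ of patterns $W^g$. Let $Z(s)$ be the image of $(V^g(s):g\ni s)$ under a Borel injection. At the sites which belong to no string, let the $Z(s)$ be independent of each other and of the encodings. Then
\begin{equation}\label{MixSum}
\beta(k)\le\sum_{g\in\cG:\ \diam g\ge k}\delta(W^g)\qquad\text{for all }k>q.
\end{equation}
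Moreover, let $\cG'\subseteq\cG$ be a non-empty family of disjoint strings in $I_n$ with $(\ell_g+1)q>m$. Then
\begin{equation}\label{SumTau}
D_m(I_n)\ge\sum_{g\in\cG'}\tau(W^g),\qquad\Pi_m(I_n)\le1-\max_{g\in\cG'}\tau(W^g).
\end{equation}
If the strings in $\cG'$ have mutual distances greater than $m$, then also
\begin{equation}\label{SumSigma}
\Pi_m(I_n)\le\exp\Big(-\sum_{g\in\cG'}\sigma(W^g)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $d_\infty(I,J)\ge k>q$. By Proposition~\ref{PropBeta} (b) and (c),
\[
\beta(Z_I,Z_J)\le\sum_{g\in\cG}\beta(V^g_{I\cap g},V^g_{J\cap g}).
\]
A term vanishes unless $g$ meets both sets, and in that case $\diam g\ge k$. So \eqref{MixSum} follows from Lemma~\ref{LemEncode} (b).

Let $Z^*$ be $m$-dependent on $I_n$ and coupled with $Z$. Apply Borel left inverses of the injections site by site, and then decode. By Lemma~\ref{LemEncode} (c), this gives an exact pattern $W^{*g}$ for each $g\in\cG'$. It is a function of $Z_g^*$, and it equals $W^g$ if $Z^*_g=Z_g$. Hence $\p(Z_g\ne Z_g^*)\ge\tau(W^g)$, which implies \eqref{SumTau}.

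If the strings have mutual distances greater than $m$, the $W^{*g}$ are independent, as are the $W^g$. By \eqref{Hell} and \eqref{Prod},
\[
\p(W^g=W^{*g}\text{ for all }g\in\cG')\le\prod_{g\in\cG'}\big(1-h^2(\cL(W^g),\cL(W^{*g}))\big).
\]
This proves \eqref{SumSigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
For $\ell\ge0$ set $L_\ell=6\ell+9$. On each lattice line in the first coordinate direction, consider the intervals $(iL_\ell q,(i+1)L_\ell q]$, $i\in\Z$. Each of them is the disjoint union of $q$ strings with parameters $(3,\ell)$. These strings partition $\Z^N$, and we call this partition the $\ell$-th layer.

Enumerate the strings of all layers as $g_1,g_2,\ldots$ On $g_j$ we encode, independently for different $j$, the pattern of Example~\ref{ExTable} with a table size $M_j$ such that
\[
3/M_j\le2^{-j}\,b_{\diam g_j}.
\]
Every site lies in exactly one string of each layer. By Lemma~\ref{LemEncode} (a), the sequences $(V^g(s):g\ni s)$ are pairwise independent and uniform on a countable product of copies of $(\R/\Z)^2$. Any two atomless probability measures on standard Borel spaces are related by a Borel isomorphism, see \cite[Theorem 17.41]{kechris}. Applying such a map at each site, we obtain a pairwise independent field $Z$ with marginal $\mu$.

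For $k>q$, the bound \eqref{MixSum} and the monotonicity of $(b_k)$ give $\beta(k)\le\sum_j2^{-j}b_k=b_k$. For $k\le q$ we have $\beta(k)\le1=b_k$. So Condition~\ref{Cond} holds.

Given $m$, take $\ell=\lfloor m/q\rfloor$ and $L=L_\ell$. Then $(\ell+1)q>m$ and $m<Lq\le9(m+q)\le n$. The number of strings of the $\ell$-th layer in $I_n$ is at least
\[
q\lfloor n/(Lq)\rfloor\,n^{N-1}\ge|I_n|/(2L).
\]
Lemma~\ref{LemTable} and \eqref{SumTau} yield $D_m(I_n)\ge|I_n|/(8L)$, which implies \eqref{Low1}. They also yield $\Pi_m(I_n)\le3/4$.

Finally, choose a string of this layer inside $I_{Lq}$ and translate it by the vectors of $2Lq\,\Z^N$. The translates belong to the same layer and have mutual distances greater than $Lq>m$. At least $\lfloor n/(2Lq)\rfloor^N$ of them lie in $I_n$. Now \eqref{Low2} follows from \eqref{SumSigma} and Lemma~\ref{LemTable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDiscLower}]
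Identify the four points with $G^2$, where $G=\Z/2\Z$. We can no longer superimpose layers, so we use the boxes
\[
\Lambda_{i,t}=\Z^N\cap\Big((2^i+2^{i-t},\,2^i+2^{i-t+1}]\times[1,2^i]^{N-1}\Big),\qquad2\le t\le i.
\]
They are disjoint, and $\Lambda_{i,t}\subseteq I_{2^{i+1}}$. Write $d_t$ for the diameter of a string with parameters $(r_t,t)$, and put $\eta_{i,t}=2^{-2iN/(t+1)}$. For each $t\ge2$ we can choose $a_t>0$ and a sufficiently large $i_t\ge t$ with the following properties.
\begin{enumerate}
\item[(1)] For $i\ge i_t$ the box $\Lambda_{i,t}$ contains a family $\cG_{i,t}$ of at least $a_t2^{iN}$ strings with parameters $(r_t,t)$ and mutual distances greater than $t$.
\item[(2)] $\eta_{i,t}\le\eta_t$ for $i\ge i_t$.
\item[(3)] $3r_t\sum_{i\ge i_t}2^{-iN}\le2^{-t}b_{d_t}$.
\end{enumerate}
On each string of $\cG_{i,t}$ we independently encode the pattern of Example~\ref{ExHard} with the parameters $t$ and $\eta_{i,t}$. All other sites receive independent uniform values. The resulting field has marginal $\mu$ and is pairwise independent.

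The family $\cG_{i,t}$ has at most $2^{iN}$ members, and each of their patterns has defect at most $3r_t2^{-2iN}$. By (3), the defects which belong to a given $t$ sum to at most $2^{-t}b_{d_t}$. Hence \eqref{MixSum} gives, for $k>q$,
\[
\beta(k)\le\sum_{t:\ d_t\ge k}2^{-t}b_{d_t}\le b_k.
\]
So Condition~\ref{Cond} holds.

Given $m$ and $\epsilon$, fix $t\ge\max\{m,2\}$ with $4/(t+1)<\epsilon$. For large $n$ define $i\ge i_t$ by $2^{i+1}\le n<2^{i+2}$. By Lemma~\ref{LemHard},
\[
\sum_{g\in\cG_{i,t}}\tau(W^g)\ge\sum_{g\in\cG_{i,t}}\sigma(W^g)\ge a_tc_t\,2^{iN(1-4/(t+1))}.
\]
The right-hand side exceeds $|I_n|^{1-\epsilon}$ for all sufficiently large $n$. Both claims follow from Lemma~\ref{LemAssemble} with $\cG'=\cG_{i,t}$.
\end{proof}

We turn to the upper bounds, where $q=0$ is allowed again. The next lemma adapts the idea of \cite{bradley89}; for a stationary field it gives $q$-dependence.

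\begin{lemma}\label{LemLocal}
Assume Condition~\ref{Cond}. If $I$ and $J$ are finite and $d_\infty(I,J)>q$, then $\beta(Z_{I+s},Z_{J+s})\to0$ as $\|s\|_\infty\to\infty$.
\end{lemma}

\begin{proof}
Otherwise there is a $\theta>0$ such that $\beta(Z_{I+s},Z_{J+s})\ge\theta$ for infinitely many $s$. Given $K\ge1$ and $k>q$, choose $s_1,\ldots,s_K$ among these points such that the sets $(I\cup J)+s_i$ have mutual distances at least $k$. Let $P_i$ be the law of $(Z_{I+s_i},Z_{J+s_i})$ and let $Q_i$ be the product of its two marginals. Then $h^2(P_i,Q_i)\ge\theta^2/2$.

The sets $I'=\bigcup_i(I+s_i)$ and $J'=\bigcup_i(J+s_i)$ have distance greater than $q$. By Proposition~\ref{PropBerbee}, the law $\cL(Z_{I'},Z_{J'})$ is within total variation distance $Kb_k$ of $\bigotimes_iP_i$. Likewise, $\cL(Z_{I'})\otimes\cL(Z_{J'})$ is within $2Kb_k$ of $\bigotimes_iQ_i$. With \eqref{Hell} and \eqref{Prod} we obtain
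\[
b_{q+1}\ge\beta(Z_{I'},Z_{J'})\ge1-(1-\theta^2/2)^K-3Kb_k.
\]
Let $k\to\infty$ and then $K\to\infty$. This contradicts $b_{q+1}<1$.
\end{proof}

\begin{lemma}\label{LemGlue}
Assume Condition~\ref{Cond} and let $\theta\ge0$. If
\[
\limsup_{\|s\|_\infty\to\infty}D_m(I_L+s)\le\theta L^N
\]
for infinitely many $L$, then $\limsup_{n\to\infty}D_m(I_n)/|I_n|\le\theta$.
\end{lemma}

\begin{proof}
Fix such an $L$ and a $k\ge1$. Consider the cubes $C=I_L+(L+k)u$, $u\in\Z^N$, which lie in $I_n$. Their mutual distances exceed $k$. The proportion of $I_n$ which they cover tends to $(L/(L+k))^N\ge1-Nk/L$. Proposition~\ref{PropBerbee} provides independent families $\tilde Z_C$ with the laws of the $Z_C$ such that $\p(\tilde Z_C\ne Z_C)\le b_k$.

For each $C$ choose a coupling of $Z_C$ with an $m$-dependent family which changes at most $D_m(C)+1$ sites in expectation. Use the conditional law of its second component to generate $Z_C^*$ from $\tilde Z_C$, independently for different cubes. Set $Z^*(s)=0$ at the remaining sites. Then $Z^*$ consists of independent $m$-dependent families, so it is $m$-dependent. Consequently,
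\[
\limsup_{n\to\infty}\frac{D_m(I_n)}{|I_n|}\le\frac{Nk}L+b_k+\theta+L^{-N}.
\]
Let $L\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
Let $L$ be a multiple of $m+q+1$. The cube $I_L$ contains $(L/(m+q+1))^N$ cubes with $m+1$ points per side and mutual distances greater than $q$. They leave a proportion of at most $Nq/(m+q+1)$ of $I_L$ uncovered.

Translate this configuration by $s$. By Proposition~\ref{PropBerbee} and Lemma~\ref{LemLocal}, the data on the small cubes can be replaced by independent copies, and the probability of any change tends to zero as $\|s\|_\infty\to\infty$. Put zeros at the uncovered sites. The resulting family is $m$-dependent because each small cube has diameter $m$. So Lemma~\ref{LemGlue} applies with $\theta=Nq/(m+q+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmDiscUpper}]
Fix $L$ and regard the laws $P_s=\cL(Z_{I_L+s})$, $s\in\Z^N$, as laws on one countable set. All their coordinates have the distribution $\mu$. Hence, for each $\epsilon>0$, there is a finite set which has mass at least $1-\epsilon$ under every $P_s$. So the $P_s$ form a relatively compact family in total variation.

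By Lemma~\ref{LemLocal} and Proposition~\ref{PropBeta} (a), every limit point as $\|s\|_\infty\to\infty$ is $q$-dependent. Thus the total variation distance from $P_s$ to the set of $q$-dependent laws tends to zero. A maximal coupling gives $D_m(I_L+s)\to0$ for $m\ge q$, and Lemma~\ref{LemGlue} applies with $\theta=0$.
\end{proof}

\appendix

\section{Inequalities for Couplings and Mixing Coefficients}\label{App}

All random elements in this appendix take values in standard Borel spaces. The distance $\TV(P,Q)$ is the minimum of $\p(U\ne V)$ over all couplings of $U\sim P$ and $V\sim Q$. We use the standard relations
\begin{equation}\label{Hell}
h^2(P,Q)\le\TV(P,Q)\le\sqrt2\,h(P,Q)
\end{equation}
and, for finite or countable products,
\begin{equation}\label{Prod}
1-h^2\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)=\prod_i\big(1-h^2(P_i,Q_i)\big),\qquad\TV\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\le\sum_i\TV(P_i,Q_i).
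\end{equation}
The next statements follow from \eqref{Prod}, the triangle inequality and the fact that Markov kernels contract $\TV$.

\begin{proposition}\label{PropBeta}
The coefficient $\beta$ has the following properties.
\begin{enumerate}
\item[(a)] $|\beta(U,V)-\beta(U',V')|\le3\,\TV(\cL(U,V),\cL(U',V'))$.
\item[(b)] If $\cL(U',V'\mid U,V)=\kappa(U)\otimes\kappa'(V)$ for probability kernels $\kappa$ and $\kappa'$, then $\beta(U',V')\le\beta(U,V)$.
\item[(c)] If countably many pairs $(U_i,V_i)$ are independent, then $\beta((U_i)_i,(V_i)_i)\le\sum_i\beta(U_i,V_i)$.
\end{enumerate}
\end{proposition}

The last result is the recursive form of Berbee's lemma.

\begin{proposition}[Berbee \cite{berbee}]\label{PropBerbee}
Let $U_1,\ldots,U_K$ be random elements and set $\epsilon_i=\beta(U_i,(U_1,\ldots,U_{i-1}))$. On an extension of the probability space there are independent $\tilde U_1,\ldots,\tilde U_K$ such that $\cL(\tilde U_i)=\cL(U_i)$ and $\p(\tilde U_i\ne U_i)\le\epsilon_i$ for all $i$. In particular, $\cL(U_1,\ldots,U_K)$ is within total variation distance $\sum_i\epsilon_i$ of the product of its marginals.
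\end{proposition}

\end{document}
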